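\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\p}{\partial}

\begin{document}

\begin{center}
{\Large Green's functions determine the terms in a sum of\\[2pt]
rotated matrices and one-cut polynomial matrix models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove a unique decomposition theorem for the addition of large random
matrices. Let $H$ be a sum of $k$ independent complex hermitean matrices and a
Gaussian or Wishart background. Each of the $k$ terms is either a Haar-rotated
bounded deterministic matrix with a non-degenerate limiting spectrum, or a
non-Gaussian matrix model with a regular one-cut polynomial potential. Among
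all finite sums of this kind, the large $N$ limits of the first $3k$ connected
Green's functions of $H$ determine the number of terms and the spectrum or
potential of each, up to order and translations. Linear growth in $k$ is
necessary: for sums of quartic models $k/2$ functions do not suffice. For
rotated matrices with generic spectra, the one- and two-point functions suffice
for every $k$. The information is then carried by the terms set aside as
irrelevant in the universal relation of Br\'ezin and Zee. We also give an exact
criterion for two sums of the above kind with the same one-point function to
have the same two-point function.
\end{abstract}

\section{Introduction}

The addition of large random matrices has been studied for more than fifty
years \cite{Pas,Voi,Zee}. In most of this work the terms are given and one asks
for the spectrum of the sum. Here we go in the other direction. We observe only
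the eigenvalue statistics of a Hamiltonian made of several independent pieces,
and we ask for the pieces.

We begin with definitions. All our matrices are $N$ by $N$ and hermitean, with
a distribution invariant under unitary conjugation. The connected Green's
functions of such a matrix $H$ are
\begin{equation}
W_n(z_1,\dots,z_n)=\lim_{N\to\infty}N^{n-2}
\Big\langle \tr\frac1{z_1-H}\cdots\tr\frac1{z_n-H}\Big\rangle_c ,
\label{W}
\end{equation}
where $\langle\cdots\rangle_c$ is the joint cumulant. We regard them as series
in the $1/z_a$ and take the limit coefficient by coefficient. We write $G=W_1$,
and we denote the functional inverse of $G$ by $B(u)=1/u+R_1(u)$.

The one-point function cannot answer our question. The functions $R_1$ of
independent terms add, and a sum can be split in many ways. Even the semicircle
law is a free convolution of laws which are not semicircular \cite{BV}; see
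\cite{CG} for the resulting arithmetic.

The two-point function might seem to be no better. Br\'ezin and Zee \cite{BZ}
argued diagrammatically that
\begin{equation}
W_2(z,w)=\p_z\p_w\log\frac{G(z)-G(w)}{z-w}
\label{BZ}
\end{equation}
up to factorized terms, which they regarded as irrelevant. Their argument
covered an arbitrary polynomial potential, a deterministic plus a random
matrix, and the sum of two random matrices. The right side of (\ref{BZ})
contains nothing beyond $G$. The exact relation was found by Collins, Mingo,
\'Sniady and Speicher \cite{CMSS}:
\begin{equation}
W_2(z,w)=\p_z\p_w\log\frac{G(z)-G(w)}{z-w}+G'(z)G'(w)\,R_2(G(z),G(w)).
\label{exact}
\end{equation}
Here $R_2$ generates the free cumulants of second order. There is a function
$R_n$ for every order $n$, and each is additive. We shall show that these
additional terms retain the whole list of summands.

Consider a sum of independent matrices
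\begin{equation}
H=X_1+\dots+X_k+Y,
\label{sum}
\end{equation}
in which each \emph{term} $X_i$ is of one of two types.
\begin{itemize}
\item[(D)] $X=UAU^*$, where $U$ is Haar unitary and $A$ is deterministic, with
norm bounded uniformly in $N$. The eigenvalue distribution of $A$ converges to
a measure $\mu$ which is not a point mass. No regularity of $\mu$ is assumed.
\item[(V)] $X$ has density proportional to $e^{-N\tr V(X)}$, where $V$ is a real
polynomial of even degree at least four with positive leading coefficient. We
assume the regular one-cut regime: the equilibrium density is supported on one
interval, is positive inside it and vanishes like a square root at its ends,
and the variational inequality is strict outside. This holds whenever $V''>0$.
\end{itemize}
The \emph{background} $Y$ is any invariant ensemble for which the limits
(\ref{W}) exist and $R_n=0$ for all $n\ge2$. Scalar, Gaussian and complex
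Wishart matrices are examples \cite{CMSS}, and so are their sums.

Two sums of the form (\ref{sum}) are \emph{the same} if their terms can be
paired off so that partners have the same type and, up to a translation, the
same $\mu$ or $V'$, and if their backgrounds have the same limiting spectrum up
to a translation. We say that $W_1,\dots,W_n$ \emph{determine} $H$ if every sum
$\tilde H$ of the form (\ref{sum}), with any finite number of terms, which has
these $n$ Green's functions is the same as $H$.

\begin{theorem}\label{main}
Every sum (\ref{sum}) with $k\ge1$ terms of types (D) and (V) is determined by
$W_1,\dots,W_{3k}$.
\end{theorem}

The order of this bound cannot be improved.

\begin{theorem}\label{lower}
For every $k\ge2$ there are two different sums of $k$ terms of type (V), with
even convex quartic potentials and $Y=0$, which have the same $W_n$ for all
$n\le(k+3)/2$.
\end{theorem}

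For rotated deterministic matrices much less is usually needed. Call $\mu$ a
\emph{step measure} if it is a finite mixture of point masses and uniform
distributions on intervals. Let $G_i$ be the Cauchy transform of $\mu_i$ and
$B_i$ its inverse.

\begin{theorem}\label{det}
Suppose that all $k\ge1$ terms of $H$ are of type (D).
\begin{itemize}
\item[(a)] $W_1$ and $W_2$ determine $H$ if $u,B_1(u),\dots,B_k(u)$ are
pairwise algebraically independent over $\C$. They also determine $H$ if all
$\mu_i$ have finite support and no two of the $G_i$ share a critical value.
\item[(b)] If no $\mu_i$ is a step measure, then $W_1,\dots,W_n$ determine $H$
for $n=\lfloor\log_2k\rfloor+3$.
\item[(c)] There are a sum of two terms and a sum of three terms, all of type
(D) and with $Y=0$, which have the same $W_1$ and $W_2$.
\end{itemize}
\end{theorem}

Both conditions in (a) are generic, in the senses given in Section 4. In that
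section we also characterize all coincidences of the kind (c), and we show that
the last term of (\ref{exact}) is a finite sum of factorized terms only when
$k=0$.

Let us compare this with earlier work. Free deconvolution recovers one term
when the spectrum of the other is known \cite{Tar}. The blind deconvolution of
Ying \cite{Ying} uses $G$ alone and takes the terms from a known one-parameter
family. Free component analysis \cite{WN} starts from several mixtures,
observed as matrices. The closest result in spirit is Rajan's theorem that a
tensor product of irreducible representations of a simple Lie algebra
determines its factors \cite{Raj}. That theorem uses an exact character in a
fixed rank, whereas we have only the leading order of finitely many cumulants.

Our starting point is the relation between the $W_n$ and the $R_n$ due to
Borot, Charbonnier, Garcia-Failde, Leid and Shadrin \cite{BCGLS}. The idea is
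to separate the terms of a sum by the singularities which they produce in
$R_n$. For a general $\mu$, however, analytic continuation of $B$ may stop at a
natural boundary. We therefore replace continuation along a path by an
arbitrary automorphism of a field of functions. This deals with all terms
except those obeying a rational differential equation, and for these ordinary
continuation is available.

\section{Diagrams}

We use three known results. The first is the law of addition \cite{CMSS}. Let
$R_n=\sum\kappa_{r_1\dots r_n}u_1^{r_1-1}\cdots u_n^{r_n-1}$ be the generating
function of the free cumulants of order $n$. If independent invariant ensembles
have all the limits (\ref{W}), then so does their sum, and each $R_n$ of the
sum is the sum of their $R_n$.

The second expresses $R_n$ as a sum of tree diagrams. It is proved in
\cite{BCGLS}, and we use the form given in \cite{Hock,ABDKS}. A \emph{tree} $T$
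on the vertices $1,\dots,n$ is a collection of subsets $E$ with $|E|\ge2$,
called edges, such that the incidence graph between vertices and edges is
connected and has no cycle. It has at most $n-1$ edges, with equality exactly
when all edges are pairs. Let $d_a$ be the number of edges containing $a$. Put
$\widehat W_2(z,w)=W_2(z,w)+(z-w)^{-2}$ and $\widehat W_m=W_m$ for $m\ge3$.
Then for $n\ge2$
\begin{equation}
R_n+\frac{\delta_{n,2}}{(u_1-u_2)^2}
=\sum_T\prod_{a=1}^n(-\p_{u_a})^{d_a-1}
\Big[\prod_{a=1}^n\big(-B'(u_a)\big)
\prod_{E\in T}\widehat W_{|E|}\big((B(u_a))_{a\in E}\big)\Big].
\label{tree}
\end{equation}
For $n=2$ this is (\ref{exact}). The function $W_n$ enters only through the
tree with one edge, so $W_1,\dots,W_n$ and $R_1,\dots,R_n$ determine each
other. When all edges are pairs, the signs in (\ref{tree}) cancel.

The third is the solution of the one-cut model \cite{AJM,BZ93,Eyn}, made
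rigorous in \cite{BG}. For a term of type (V) with support
$[\xi-2\sqrt\tau,\,\xi+2\sqrt\tau]$, put $x(f)=\xi+f+\tau/f$. The limits
(\ref{W}) exist, and
\begin{equation}
G(x(f))=q(1/f),\qquad V'(x(f))=q(1/f)+q(f/\tau),
\label{q}
\end{equation}
where $q(\zeta)=\zeta+O(\zeta^2)$ is a polynomial of degree $\deg V-1\ge3$. The
square root edges mean that $q'(\pm\tau^{-1/2})\ne0$. Moreover
\begin{equation}
\widehat W_2(x(f_1),x(f_2))\,x'(f_1)x'(f_2)=\frac1{(f_1-f_2)^2},
\label{univ}
\end{equation}
and for $m\ge3$ the form $W_m\,dx(f_1)\cdots dx(f_m)$ is rational, with poles
only at $f_a=\pm\sqrt\tau$.

For a term of type (D) we have $W_m=0$ for $m\ge2$, so (\ref{univ}) holds with
$x(f)=f$. For both types we define a series
\[
f(u)=1/u+O(1)\qquad\text{by}\qquad B(u)=x(f(u)).
\]
Two series of this form generate the same field $\C(f)$ only if they differ by
a constant, since they are then related by a M\"obius transformation. For every
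term $\C(f)\ne\C(u)$, because point masses and quadratic potentials are
excluded.

With the notation
\[
K_g(u,v)=\p_u\p_v\log(g(u)-g(v))=\frac{g'(u)g'(v)}{(g(u)-g(v))^2},
\qquad K_0(u,v)=\frac1{(u-v)^2},
\]
the second order cumulants of (\ref{sum}) are
\begin{equation}
R_2=\sum_{i=1}^k\,(K_{f_i}-K_0).
\label{R2}
\end{equation}
We shall also need the weight of a leaf. In the diagrams of a single term, a
vertex $v$ which lies in only one edge, the pair joining it to $u$, contributes
up to sign the factor $\Phi(f(u),v)$, where
\begin{equation}
\Phi(p,v)=\frac1{x'(p)}\,\frac{f'(v)}{(p-f(v))^2}.
\label{leaf}
\end{equation}

As a first example, suppose we know that $H$ is a deterministic plus a random
matrix, that is, one term of each type with $Y=0$. Since $K_f(u,0)=-f'(u)$,
equation (\ref{R2}) gives
\begin{equation}
R_1'(u)+R_2(u,0)=\sum_i\,(B_i'-f_i')(u).
\label{first}
\end{equation}
The deterministic term drops out, and the right side is the derivative of
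$\tau/f(u)=\tau u+O(u^2)$ for the random term. This gives $\tau$ and $q$, hence
$V'$ up to a translation, and then $\mu$ by subtraction from $R_1$.

We now set up the general problem. Suppose that $H$ and $\tilde H$ have the
same $W_1,\dots,W_n$. The functions $R_m$ with $m\ge2$ are unchanged by
translations. We identify terms which differ by a translation and cancel those
common to both sums. What remains is a finite set $S$ of distinct terms and
nonzero integers $c_i$ with
\begin{equation}
\sum_{i\in S}c_iR_m^{(i)}=0\quad(2\le m\le n),\qquad \sum_{c_i>0}c_i\le k .
\label{rel}
\end{equation}
We have to show that $S$ is empty. The equality of the functions $R_1$ then
shows that the backgrounds agree up to a translation.

\section{Some algebra}

Let $\Omega$ be the algebraic closure of $\C((u))$, that is, the field of
Puiseux series, with its derivative $g\mapsto g'$. Let $\cG$ be the group of
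all field automorphisms of $\Omega$ over $\C$. They need not be continuous, nor
commute with the derivative. Since $\Omega$ is algebraically closed and of
characteristic zero, the elements fixed by the stabilizer of $g$ are exactly
those of $\C(g)$. In particular, distinct terms of type (D) have distinct
stabilizers. We write $[\sigma g=g]$ for $1$ if $\sigma$ fixes $g$ and for $0$
otherwise.

The ring $\Omega^{\otimes n}$, with tensor products over $\C$, is an integral
domain. Let $\Omega_n$ be its field of fractions, and write $g(u_a)$ for the
copy of $g$ in the $a$th factor. The natural map from $\C((u))^{\otimes n}$ to
series in $n$ variables is injective. Each diagram of a single term therefore
belongs to $\Omega_n$, and (\ref{rel}) holds there.

Given $\sigma\in\cG$, we \emph{collide} $u_1$ with $u_2$ by the substitution
\begin{equation}
g(u_1)\mapsto\sum_{r\ge0}\big(\sigma(g^{(r)})\big)(u)\,\frac{\epsilon^r}{r!},
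\qquad
g(u_2)\mapsto\sum_{r\ge0}g^{(r)}(u)\,\frac{\delta^r}{r!},
\label{collide}
\end{equation}
leaving the other variables alone. This is the Taylor morphism of differential
algebra \cite{Ume}, followed in the first variable by $\sigma$. By the Leibniz
rule it is a ring homomorphism from $\Omega^{\otimes n}$ to
$\Omega_{n-1}[[\epsilon,\delta]]$. It turns $\p_{u_1}$ and $\p_{u_2}$ into
$\p_\epsilon$ and $\p_\delta$.

Let $g$ be non-constant. A difference $g(u_a)-g(u_b)$ with $a\ne b$ is sent to
an invertible power series, unless $\{a,b\}=\{1,2\}$ and $\sigma g=g$. In that
case
\[
g(u_1)-g(u_2)\mapsto g'\,(\lambda\epsilon-\delta)+\cdots,
\qquad \lambda=\sigma(g')/g'\ne0 .
\]
The image is never zero, so the substitution extends to expressions with such
differences in the denominator. We expand the result in components homogeneous
in $(\epsilon,\delta)$. If $\sigma g\ne g$, then $K_g$ becomes a power series.
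If $\sigma g=g$, then
\begin{equation}
K_g(u_1,u_2)\mapsto\frac{\lambda}{(\lambda\epsilon-\delta)^2}
+\text{components of higher degree}.
\label{pole}
\end{equation}
For fixed $r\ge1$, the functions $(\lambda\epsilon-\delta)^{-r}$ with distinct
$\lambda$ have distinct poles, so they are linearly independent over
$\Omega_{n-1}$.

\begin{lemma}\label{select}
Let $g_i\in\Omega$ be non-constant. Suppose that the $w_i\in\Omega_n$ and the
finite sum $\sum_iw_iK_{g_i}(u_1,u_2)$ become power series under
(\ref{collide}), and let $w_i^0$ be the constant term of the image of $w_i$.
Then $\sum_i[\sigma g_i=g_i]\,w_i^0=0$.
\end{lemma}

\begin{proof}
The component of degree $-2$ vanishes. By (\ref{pole}), the $w_i^0$ with
$\sigma g_i=g_i$ and a given value of $\lambda$ add up to zero. Now sum over
$\lambda$.
\end{proof}

Algebraic dependence over $\C$ is an equivalence relation on the non-constant
elements of $\Omega$. We call its equivalence classes simply \emph{classes}.

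\begin{lemma}\label{split}
If a finite sum $\sum_ic_i[\sigma g_i=g_i]$ vanishes for all $\sigma\in\cG$,
then so does the part of it belonging to any one class.
\end{lemma}

\begin{proof}
A class together with $\C$ is an algebraically closed subfield $L$ of $\Omega$.
Fix $\sigma$. Each $g_j\notin L$ has an infinite orbit under
$\operatorname{Aut}(\Omega/L)$. Hence the set of
$\rho\in\operatorname{Aut}(\Omega/L)$ with $\sigma\rho g_j=g_j$ is either empty
or a coset of a subgroup of infinite index. By Neumann's lemma \cite{Neu},
finitely many such cosets do not cover a group. For some $\rho$, therefore,
$\sigma\rho$ agrees with $\sigma$ on $L$ and moves every $g_j\notin L$. Apply
the hypothesis to $\sigma\rho$.
\end{proof}

\section{The two-point function}

To the sum (\ref{sum}) we attach the following function on $\cG$:
\begin{equation}
\chi_H(\sigma)=\sum_{i=1}^k\big([\sigma f_i=f_i]-[\sigma u=u]\big).
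\label{chi}
\end{equation}

\begin{theorem}\label{two}
For two sums $H$ and $\tilde H$ of the form (\ref{sum}) the following are
equivalent:
\begin{itemize}
\item[(i)] $R_2=\tilde R_2$;
\item[(ii)] $R_2-\tilde R_2$ is a finite sum of products $a(u)b(v)$ of power
series;
\item[(iii)] $\chi_H=\chi_{\tilde H}$.
\end{itemize}
When $G=\tilde G$, each of them is equivalent to $W_2=\tilde W_2$.
\end{theorem}

\begin{proof}
The last statement follows from (\ref{exact}). Clearly (i) implies (ii). By
(\ref{R2}) and Lemma \ref{select}, (ii) implies (iii).

Assume (iii), and write it as $\sum_ic_i[\sigma g_i=g_i]=0$ with integers
$c_i$, where $u$ is one of the $g_i$. We must show that $\sum_ic_iK_{g_i}=0$.
By Lemma \ref{split} we may suppose that the $g_i$ lie in one class. They then
generate the function field $F$ of a smooth projective curve. Let $L$ be the
algebraic closure of $F$ in $\Omega$. We regard
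\[
\Pi=\prod_i\big(g_i(u_1)-g_i(u_2)\big)^{c_i}
\]
as a function on this curve over the field $L$, the functions of $u_2$ being
the scalars.

The points of the curve over $L$ are its complex points and the embeddings of
$F$ in $L$. Each such embedding extends to an element of $\cG$. The zeros of
$g_i(u_1)-g_i(u_2)$ are the embeddings which fix $g_i$. They are simple, because
$dg_i$ vanishes only at complex points. By hypothesis these zeros cancel in
$\Pi$. The divisor of $\Pi$ is thus supported at complex points and does not
depend on $u_2$. It follows that $\p_{u_2}\log\Pi$ has no poles on the curve,
so it is independent of $u_1$. Hence $\p_{u_1}\p_{u_2}\log\Pi=0$, which is (i).
\end{proof}

For a given $\sigma$, the summands of (\ref{chi}) are either all nonnegative or
all nonpositive. So $\chi_H=0$ would force $\C(f_i)=\C(u)$ for every $i$, which
holds for no term. Thus
\begin{equation}
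\chi_H=0\quad\text{only if}\quad k=0 .
\label{zero}
\end{equation}
Among the sums (\ref{sum}), the relation (\ref{BZ}) therefore holds up to
finitely many factorized terms only for a pure background, and then it holds
exactly.

\begin{proof}[Proof of Theorem \ref{det}(a)]
Let $\tilde H$ have terms $\tilde f_1,\dots,\tilde f_l$ and the same $W_1$ and
$W_2$ as $H$. Then $\chi_H=\chi_{\tilde H}$.

Under the first hypothesis we apply Lemma \ref{split}. In the class of $f_i$ we
obtain $[\sigma f_i=f_i]=\sum_j[\sigma\tilde f_j=\tilde f_j]$. Taking $\sigma=1$
shows that there is exactly one $\tilde f_j$ in this class, and then
$\C(\tilde f_j)=\C(f_i)$. It is of type (D), since terms of type (V) lie in the
class of $u$. It is therefore a translate of $f_i$. The class of $u$ contains
no $\tilde f_j$, by (\ref{zero}). No other class contains one either, as we see
by taking $\sigma=1$.

Under the second hypothesis $u=G_i(f_i)\in\C(f_i)$. If $\sigma$ moves $u$, then
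$\chi_H(\sigma)=0$, so $\sigma$ moves every $\tilde f_j$. If $\sigma$ fixes all
$f_i$, then it fixes $u$ and again $\chi_H(\sigma)=0$, so it fixes every
$\tilde f_j$. Hence
\[
\C(u)\subsetneq\C(\tilde f_j)\subset\C(f_1,\dots,f_k).
\]
Let $\Gamma_i$ be the Galois group of the normal closure of $\C(f_i)$ over
$\C(u)$. These closures have disjoint sets of branch points, and the sphere has
no nontrivial connected unramified covering. The Galois group of their
compositum is therefore $\Gamma_1\times\dots\times\Gamma_k$. Each of its
elements moves as many of the $\tilde f_j$ as of the $f_i$.

An element of $\Gamma_i$ thus moves at most one $\tilde f_j$. Since a group is
not the union of two proper subgroups, $\Gamma_i$ acts nontrivially on exactly
one of them, say $\tilde f_{j(i)}$. An element of $\Gamma_i$ moves
$\tilde f_{j(i)}$ exactly when it moves $f_i$. Every $\tilde f_j$ is moved by
some $\Gamma_i$, so the map $i\mapsto j(i)$ is onto. An element moving all the
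$f_i$ shows that $l\ge k$, so this map is a bijection. Therefore $f_i$ and
$\tilde f_{j(i)}$ have the same stabilizer, and they differ by a constant.
Finally $\tilde f_{j(i)}$ is not of type (V), because $q(1/f)$ has a multiple
pole while $G_i$ has only simple poles.
\end{proof}

The first hypothesis holds on a residual set of $k$-tuples of probability
measures on $[-1,1]$, in the weak topology. Indeed, fix two of the $k+1$ series
and a degree $d$. A relation of degree at most $d$ between them makes all
maximal minors of the matrix of coefficients of their monomials vanish. These
minors are polynomials in finitely many moments. One of them is a nonzero
polynomial, because algebraically independent series of the given form exist.
The moment space has interior points, so this minor is nonzero at some tuple of
measures. It then has finitely many zeros on any segment ending at that tuple.
Its zero set is thus closed and nowhere dense.

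The second hypothesis holds on an open dense set when the numbers of atoms are
fixed. The critical values of $G_i$ are finite and nonzero, and a dilation of
$\mu_i$ rescales them.

\begin{proof}[Proof of Theorem \ref{det}(c)]
We use the partition of the Klein group $\{t\mapsto\pm t^{\pm1}\}$ into its
subgroups of order two. Such partitions are familiar from the decomposition of
Jacobians \cite{KR}. Put
\[
h_0=t-1/t,\quad h_1=t^2,\quad h_2=t+1/t,\quad h_3=t,\quad h_4=t^2+t^{-2},
\]
and $\Delta_j=h_j(t)-h_j(s)$. Then
\begin{equation}
\Delta_0\Delta_1\Delta_2=(t-s)^2(t^2-s^2)\big(1-(ts)^{-2}\big)
=\Delta_3^2\,\Delta_4 .
\label{klein}
\end{equation}
Near $t=2$ we have $h_0=\psi_j(h_j)$, where
\[
\psi_1=\sqrt y-1/\sqrt y,\quad \psi_2=\sqrt{y^2-4},\quad
\psi_3=y-1/y,\quad \psi_4=\sqrt{y-2}.
\]
Each $\psi_j$ maps the upper half-plane into itself and is real analytic at
$h_j(2)$, and each $h_j'(2)$ is positive. The function
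\[
G_j(z)=\frac{\psi_j\big(h_j(2)+h_j'(2)/z\big)-h_0(2)}{h_0'(2)}
\]
therefore maps the upper half-plane into the lower one, is real analytic at
infinity and behaves there like $1/z$. It is the Cauchy transform of a
compactly supported probability measure $\mu_j$, which is not a point mass.

With $u=(h_0(t)-h_0(2))/h_0'(2)$ we have $B_j=h_j'(2)/(h_j(t)-h_j(2))$. Since
$K_g$ is unchanged by M\"obius transformations of $g$, (\ref{klein}) gives
$K_0+K_{B_1}+K_{B_2}=2K_{B_3}+K_{B_4}$. By (\ref{R2}), the sums with spectra
$(\mu_1,\mu_2)$ and $(\mu_3,\mu_3,\mu_4)$ have the same $R_2$. For terms of
type (D), (\ref{first}) reads $R_1'(u)=-R_2(u,0)$. After the measures are
centered, the two sums have the same $R_1$ as well.
\end{proof}

\section{General spectra}

We must therefore go beyond the two-point function. Call a term
\emph{rational} if $f'\in\C(f)$. Terms of type (V) are rational, because
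$u=q(1/f)$. For type (D) we have $f'=1/G'(f)$, so the term is rational exactly
when $G'$ is a rational function. The bound
$|G'(z)|\le|\operatorname{Im}z|^{-2}$ then allows only real poles of order at
most two. By Stieltjes inversion, the rational terms of type (D) are exactly
the step measures. In this section we remove all the other terms.

\begin{lemma}\label{irr}
If (\ref{rel}) holds with $n\ge3$ and $2^{n-2}>k$, then every term in $S$ is
rational.
\end{lemma}

\begin{proof}
Put $d=n-2$ and call the variables $u_1,u_2,v_1,\dots,v_d$. We collide $u_1$
with $u_2$ by some $\sigma\in\cG$ and compute the component of degree $-n$ of
$R_n$ for a single term.

A diagram in (\ref{tree}) becomes a power series unless $\sigma f=f$ and the
pair $\{1,2\}$ is one of its edges. In that case it contains the factor
$K_f(u_1,u_2)$, and all its other factors become power series. After the
derivatives are taken, all components have degree at least
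\[
-2-(d_1-1)-(d_2-1)=-(d_1+d_2).
\]
There are $d_1+d_2-1$ edges which meet $\{1,2\}$, and at most $n-1$ edges in
all. So the degree $-n$ occurs only if every $v_a$ is a leaf, joined by a pair
to $u_1$ or to $u_2$. Since $\sigma f=f$, the weight of this leaf has the
constant term $\Phi(f(u),v_a)$ in both cases. The leaf brings a derivative
$\p_\epsilon$ in the first case and $\p_\delta$ in the second. Summing over the
$2^d$ choices, we find that the component of degree $-n$ is
\begin{equation}
\prod_{a=1}^d\Phi(f(u),v_a)\,(\p_\epsilon+\p_\delta)^d
\frac{\lambda}{(\lambda\epsilon-\delta)^2}
=\frac{(d+1)!\,\lambda(1-\lambda)^d}{(\lambda\epsilon-\delta)^n}
\prod_{a=1}^d\Phi(f(u),v_a).
\label{double}
\end{equation}

Suppose now that $S$ contains a term which is not rational. Some $\sigma$ fixes
its $f$ and moves its $f'$, so that its $\lambda$ differs from $1$. Let $I$ be
the set of $i\in S$ with $\sigma f_i=f_i$ and with this same value of
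$\lambda$. The set $I$ is not empty. It contains no rational term, since such a
term would have $\lambda=1$. All its members are therefore of type (D), and for
them $\Phi(f(u),v)=K_f(v,u)/f'(u)$. From (\ref{rel}), (\ref{double}) and the
independence of the poles we obtain
\[
\sum_{i\in I}c_i\,f_i'(u)^{-d}\prod_{a=1}^dK_{f_i}(v_a,u)=0 .
\]

Choose any $\sigma_1,\dots,\sigma_d\in\cG$ and collide $v_1,\dots,v_d$ with
$u$, one after another. Applying Lemma \ref{select} each time, we get
\[
\sum_{i\in I}c_i\,(f_i')^{-d}\prod_{a=1}^d[\sigma_af_i=f_i]=0 .
\]
Every $f_i'$ begins with $-u^{-2}$. The leading coefficient gives
\begin{equation}
\sum_{i\in I}c_i\prod_{a=1}^d[\sigma_af_i=f_i]=0
\qquad\text{for all }\sigma_1,\dots,\sigma_d\in\cG .
\label{count}
\end{equation}

We claim that a nonempty set satisfying (\ref{count}) contains at least $2^d$
indices with $c_i>0$. This is a standard halving argument; compare \cite{Kah}.
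For $d=0$ the claim holds because the $c_i$ are nonzero and add up to zero. For
$d\ge1$, taking all $\sigma_a=1$ shows that $I$ has at least two members. Their
stabilizers differ, so some $\rho\in\cG$ divides $I$ into a nonempty fixed part
and a nonempty moved part. The choice $\sigma_d=\rho$ shows that the fixed part
satisfies (\ref{count}) with $d-1$ in place of $d$. The choice $\sigma_d=1$
shows the same for $I$, and hence for the moved part. The claim follows by
induction.

Thus $k\ge2^d$, contrary to the hypothesis.
\end{proof}

The two-point function bounds the number of terms that can be left.

\begin{lemma}\label{size}
Suppose that (\ref{rel}) holds for $m=2$, and that $S$ is nonempty and consists
of rational terms. Then some $c_i$ is positive, and $|S|\le3k-1$.
\end{lemma}

\begin{proof}
By Lemmas \ref{select} and \ref{split} we may treat each class separately. In a
class which contains terms of $S$, let $P$ be the sum of the positive $c_i$ and
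$-Q$ the sum of the negative ones. If the class does not contain $u$, the
choice $\sigma=1$ gives $P=Q$.

In the class of $u$ we have $u\in\C(f_i)$ for every $i$. This is clear for type
(V). For a step measure, $G$ can be algebraic only if it contains no
logarithms, and it is then rational. So $\nu_i=[\C(f_i):\C(u)]\ge2$. We average
the relation $\sum_ic_i([\sigma f_i=f_i]-1)=0$ over the Galois group of a
finite normal extension of $\C(u)$ containing these $f_i$. The result is
$\sum_ic_i(1-1/\nu_i)=0$, whence $Q/2<P$.

Thus $P\ge1$ and $Q\le2P-1$ in every such class. The lemma follows by summing
over the classes.
\end{proof}

This proves Theorem \ref{det}(b). By Lemma \ref{irr}, $S$ contains only
rational terms. No term of $H$ is rational, so no $c_i$ is positive. By Lemma
\ref{size}, $S$ is empty.

\section{General $V$ and step spectra}

We can now prove Theorem \ref{main}. Take $n=3k$. Since $2^{3k-2}>k$, the last
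two lemmas show that $S$ consists of at most $n-1$ rational terms.

For a rational term, $du$ is a rational differential on the sphere with
coordinate $f$. It equals $G'(f)\,df$ for type (D) and $d\,q(1/f)$ for type (V).
At the base point $f=\infty$, which corresponds to $u=0$, it has neither a zero
nor a pole. At a zero $p$ of $du$, the derivative $x'(p)$ is finite and
nonzero. For type (D) this is trivial. For type (V) it holds because
$p\ne0,\pm\sqrt\tau$.

Suppose first that $du$ has a zero for at least one term of $S$. Remove the
poles of $du$ from the sphere of the $i$th term and give the remainder the
length metric $|du|$. This space is complete and locally compact, and it is
flat away from the zeros. Let $r_i$ be the distance from the base point to the
nearest zero, with $r_i=\infty$ if there is none, and let $r=\min_ir_i$.

Every segment from $0$ of length less than $r$ lifts to each of these surfaces
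without meeting a zero. All the $f_i$ are therefore meromorphic in the disc
$|u|<r$. For an index with $r_i=r$, a shortest path to the nearest zero is the
lift of a segment $[0,b]$ with $|b|=r$. As $u\to b$ along this segment, every
$f_i(u)$ converges, by completeness, to a point $p_i$ which is not a pole of
$du$. Let $e_i-1\ge0$ be the order of vanishing of $du$ at $p_i$. Put
\[
e=\max_ie_i\ge2,\qquad I=\{i\in S:\ e_i=e\}.
\]
With $s=u-b$ and a fixed branch of $\log s$, each $f_i$ has a convergent
expansion in powers of $s^{1/e_i}$. If $e_i\ge2$, then
\[
B_i(u)=x_i(p_i)+\alpha_is^{1/e_i}+\cdots,\qquad\alpha_i\ne0 .
\]

Let $2\le m\le n$, fix small generic numbers $v_1,\dots,v_{m-1}$, and consider
$R_m^{(i)}(u,v_1,\dots,v_{m-1})$. Each diagram is a rational function of
$f_i(u)$, so the identity (\ref{rel}) continues along the segment. We extract
the coefficient of $s^{1/e-m+1}$.

Terms with $e_i=1$ contain only integer powers of $s$, and so does the
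subtraction $K_0$ for $m=2$. If $e_i\ge2$, a diagram in which the vertex $u$
has degree $d_1$ is of the form
\[
\p_u^{d_1-1}\big[B_i'(u)\,g(f_i(u))\big],
\]
where $g$ is rational and regular at $p_i$. Its exponents are at least
$1/e_i-d_1$, and $d_1\le m-1$. So the exponent $1/e-m+1$ occurs only for
$i\in I$, and only in the star, whose leaves $v_a$ are all joined to $u$. For
the star $g=\prod_a\Phi_i(\,\cdot\,,v_a)$. Dividing by the nonzero number
$\frac1e(\frac1e-1)\cdots(\frac1e-m+2)$, we obtain
\[
\sum_{i\in I}c_i\alpha_i\prod_{a=1}^{m-1}\phi_i(v_a)=0,
\qquad \phi_i(v)=\Phi_i(p_i,v).
\]
By continuity we may set all the $v_a$ equal:
\begin{equation}
\sum_{i\in I}c_i\alpha_i\,\phi_i(v)^{j}=0,\qquad j=1,\dots,n-1 .
\label{vdm}
\end{equation}

The functions $\phi_i$ are nonzero. Let us check that they are distinct. By
(\ref{leaf}),
\[
\int_0^v\phi_i=-\frac1{x_i'(p_i)\,(f_i(v)-p_i)} .
\]
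If $\phi_i=\phi_j$, the behavior at $v=0$ gives $x_i'(p_i)=x_j'(p_j)$, and then
$f_i-p_i=f_j-p_j$. Now $x'(p)=1$ for type (D), while $x'(p)=1-\tau/p^2\ne1$ for
type (V). So the two terms have the same type. If it is (D), their spectra are
translates of each other. If it is (V), then $u$, as a function of $f_i$, has
its only pole at $f_i=0$, and likewise for $f_j$. This forces $f_i=f_j$ and
$p_i=p_j$, hence $q_i=q_j$ and $\tau_i=\tau_j$. By (\ref{q}) the potentials are
translates of each other. In both cases $i=j$.

Since $|I|\le n-1$, the Vandermonde system (\ref{vdm}) gives $c_i\alpha_i=0$
for all $i\in I$. This is a contradiction.

Thus $du$ has no zero, for any term of $S$. This excludes type (V), because
$q'$ has a root. A rational differential without zeros has exactly two poles,
counted with multiplicity. For a step measure a double pole means a point mass,
which is excluded. Two simple poles mean the uniform distribution on an
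interval, of length $\ell_i$ say. Then
$B_i=\frac{\ell_i}2\coth\frac{\ell_iu}2$ up to a constant, and the relation
(\ref{rel}) for $R_2(u,0)$ reads
\[
\sum_{i\in S}c_i\Big(\frac{\ell_i^2}{4\sinh^2(\ell_iu/2)}-\frac1{u^2}\Big)=0 .
\]
The lengths are distinct. If $S$ were nonempty, the largest length $\ell$ would
produce a pole at $u=2\pi\sqrt{-1}/\ell$ which no other term could cancel.
Hence $S$ is empty, and Theorem \ref{main} is proved. \qed

\section{Quartic plus quartic}

It remains to prove Theorem \ref{lower}. For $\tau>3$ consider the convex
potential
\[
V_\tau(x)=\frac{\tau-3}{2\tau^2}\,x^2+\frac1{4\tau^3}\,x^4 .
\]
It satisfies (\ref{q}) with $\xi=0$ and $q(\zeta)=\zeta+\zeta^3$. In the
variable $\zeta=1/f$ we have
\[
u=\zeta+\zeta^3,\qquad x=1/\zeta+\tau\zeta .
\]
The family is chosen so that $f(u)$ does not depend on $\tau$. Consequently
$R_1$ is an affine function of $\tau$, and $R_2$ is independent of $\tau$.

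\begin{lemma}\label{deg}
For $m\ge3$, the function $R_m$ of $V_\tau$ is a polynomial of degree at most
$2m-5$ in $h=1/(\tau+3)$, with coefficients independent of $\tau$.
\end{lemma}

\begin{proof}
The $W_m$ of a one-cut model obey the topological recursion at the zeros of
$dx$ \cite{Eyn}. Suppose that the zeros of $dx$ and of $du$ are simple and
disjoint, and are not poles of $x$ or $u$, as is the case here. Then the forms
defined by (\ref{tree}) obey the recursion with $x$ and $u$ exchanged. This is
the theorem of \cite{ABDKS}, which had been conjectured for matrix models in
\cite{BGF}.

Explicitly, put $\omega_2=d\zeta_1d\zeta_2/(\zeta_1-\zeta_2)^2$. For $m\ge3$
the form $R_m\,du_1\cdots du_m$ equals, up to a sign depending only on $m$,
\begin{equation}
\omega_m(\zeta_1,J)=\sum_{\gamma}\mathop{\rm Res}_{\zeta=\gamma}
\frac{\int_{\bar\zeta}^{\zeta}\omega_2(\zeta_1,\cdot)}
{2\,(x(\zeta)-x(\bar\zeta))\,du(\zeta)}
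\sum_{J=J_1\sqcup J_2}\omega_{|J_1|+1}(\zeta,J_1)\,
\omega_{|J_2|+1}(\bar\zeta,J_2).
\label{TR}
\end{equation}
Here $J=\{\zeta_2,\dots,\zeta_m\}$, the sets $J_1$ and $J_2$ are nonempty, and
$\gamma$ runs over the roots of $1+3\gamma^2=0$. In the local coordinate
defined by $u-u(\gamma)=s^2$, the map $\zeta\mapsto\bar\zeta$ is $s\mapsto-s$.

The parameter $\tau$ enters only through
\begin{equation}
\frac1{x(\zeta)-x(\bar\zeta)}
=\frac1{(\zeta-\bar\zeta)\big(\tau-1/(\zeta\bar\zeta)\big)}
=\frac1{\zeta-\bar\zeta}\;\frac{h}{1+h\,\theta(s)},
\label{hs}
\end{equation}
where $\theta(s)=-3-1/(\zeta\bar\zeta)=O(s^2)$ does not depend on $\tau$. By
induction, $\omega_m$ is for $m\ge3$ a linear combination, with coefficients
independent of $\tau$, of the monomials
\[
h^j\prod_a\frac{d\zeta_a}{(\zeta_a-\gamma_a)^{r_a}},\qquad r_a\ge2 .
\]
Give such a monomial the weight $2j+\sum_a(r_a-2)$, and give $s$ the weight
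$-1$. We claim that all weights in $\omega_m$ are at most $4m-10$.

Expand the integrand of (\ref{TR}) in $s$. The integral in the numerator has
weight at most $-1$, the factor (\ref{hs}) has weight at most $3$, and $ds/du$
has weight $1$. A factor $\omega_{m'}(\zeta,J')/ds$ has weight at most $4m'-8$.
For $m'=2$ this is seen by direct expansion. For $m'\ge3$ it follows from the
induction hypothesis, since a pole of order $r$ in $\zeta$ now counts at most
$r$ instead of $r-2$. The two values of $m'$ add up to $m+1$, so the integrand
has weight at most $3+4(m+1)-16=4m-9$. The residue is the coefficient of
$s^{-1}$, and it has weight at most $4m-10$. This proves the claim, and hence
$j\le2m-5$.
\end{proof}

Now add $k$ such terms, with parameters $3<\tau_1<\dots<\tau_k$. For $n\ge3$
the functions $W_1,\dots,W_n$ of the sum depend only on the $2n-4$ numbers
\[
\sum_i\tau_i,\qquad\sum_i(\tau_i+3)^{-j}\quad(1\le j\le2n-5).
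\]
If $n\le(k+3)/2$, then $2n-4<k$. By invariance of domain, a continuous map from
an open subset of $\mathbb R^k$ to $\mathbb R^{2n-4}$ cannot then be injective.
For $k=2$ we need only $n\le2$, and $W_1$ and $W_2$ depend only on
$\tau_1+\tau_2$. Potentials with different $\tau$ are not translates of each
other, so Theorem \ref{lower} follows. \qed

\section{Conclusion}

For sums of rotated matrices and one-cut polynomial matrix models, the
non-uniqueness of free decomposition disappears once fluctuations are taken
into account. In the worst case the number of Green's functions needed for $k$
terms lies between $k/2$ and $3k$. For generic rotated matrices two are enough.

Theorem \ref{main} also gives a large $N$ counterpart of Rajan's theorem. Take
irreducible representations of $U(N)$ with highest weights
$\lambda^1,\dots,\lambda^k$, and put $\varrho=(N-1,\dots,1,0)$. Assume that the
coordinates of $(\lambda^i+\varrho)/N$ are bounded and have a limiting
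distribution $\mu_i$. Choose an irreducible component $\nu$ of the tensor
product with probability proportional to its dimension times its multiplicity.
Let $X$ be the invariant random matrix with eigenvalues $(\nu+\varrho)/N$. By
the Weyl and Harish-Chandra formulas, the normalized character of $\lambda$ is
the ratio of the Laplace transforms of the orbits of $\lambda+\varrho$ and of
$\varrho$. So $X$ plus $k-1$ independent rotated copies of $\varrho/N$ has the
same law as the sum of the rotated matrices $(\lambda^i+\varrho)/N$.

Suppose that for two such tensor products all the limits (\ref{W}) of $X$ exist
and agree. Adding sufficiently many copies of $\varrho/N$ to both and applying
Theorem \ref{main}, we find that the two lists of measures $\mu_i$ agree. This
holds up to order, translations and copies of the uniform law on a unit
interval, which belongs to the trivial representation.

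Our results concern the exact limits (\ref{W}), and they give no rate for
recovery from finitely many samples. We have not treated potentials with
several cuts. For terms of type (D) alone, Theorem \ref{det}(c) shows that the
three-point function is sometimes necessary. We do not know whether it is
always sufficient.

\end{document}
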